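# On star consistency of Bayesian variable selection procedures: the sharp worst-case number of spurious regressors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in normal regression with the independent Bernoulli prior over models and the Bayes factors for the $g$-prior with $g=n$, for the Zellner–Siow mixture and for intrinsic priors. The design is any full rank matrix with $k$ regressors, where $k\to\infty$ and $n-k\to\infty$, and the true model is small and has a bounded signal-to-noise ratio. We give a necessary and sufficient condition for star consistency, which is the same for all designs. Under this condition, when the number of spurious regressors in the posterior diverges and dominates $\log n$ times the true dimension, we find its largest value over all designs, including the exact constant. In that regime we also find the fastest and the slowest exponential rate at which the posterior probability of the true model vanishes.

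**Key words:** Bayes factor, Bernoulli model prior, $g$-priors, intrinsic priors, least favourable design, star consistency, variable selection.

## 1 Introduction

When the number $k$ of regressors grows with the sample size $n$, every pairwise Bayes factor may be consistent while the posterior probability of the true model tends to zero. It is then natural to ask how far from the true model the posterior lies. A first answer is Theorem 1(ii) of Moreno et al. (n.d.). For the independent Bernoulli prior, sampling from the null model and $k=O(n^b)$ with $1/2<b<1$, it asserts *star consistency*: the posterior proportion of included regressors tends to zero. That theorem gives neither a rate nor a necessary and sufficient condition.

Later work has mainly asked when full consistency holds. Moreno, Girón and Casella (2015) place the boundary for the Bernoulli prior at $b=1/2$, and Johnson and Rossell (2012) prove inconsistency of local priors beyond this boundary under eigenvalue conditions. Rossell (2022) gives upper bounds for the posterior mass of overfitted models. Castillo et al. (2015) bound the posterior dimension, up to constants, for model priors with a much stronger penalty. Closest to our calculations, Yang and Womack (2019) average the Bayes factors of the models with a fixed number of spurious regressors, and obtain a logarithmic growth by treating the terms as independent. To our knowledge, the size of the posterior model in the inconsistent regime has not been determined for general designs.

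Here we characterize star consistency and determine the worst-case size. As an example, take the uniform prior over models, sample from the null, and let $\sqrt n\le k=o(n)$. For every full rank design, the posterior number of regressors is at most $1+o(1)$ times

$$
k\sqrt{\frac{2\log n}{\pi n}},\qquad \frac4\pi\,\frac{k^2}{n}\log\frac nk,\qquad \frac{4e}\pi\,\frac{k^2}{n}\log\frac nk
$$

for the $g$-prior, the mixture and the intrinsic prior, respectively. All weakly correlated designs attain these values, so the constants cannot be lowered. The upper bounds need no eigenvalue or beta-min condition.

## 2 Background

Let $\mathbf y$ consist of $n$ independent observations from a normal linear model with an intercept, $k$ potential regressors and a fixed design of rank $k+1$. The class $\mathfrak M$ contains one model $M_\gamma$ for each $\gamma\subset\{1,\dots,k\}$, and $M_0$ is the model with the intercept only. Let $\mathrm{RSS}_\gamma$ be the residual sum of squares, and put $\mathscr B_\gamma=\mathrm{RSS}_\gamma/\mathrm{RSS}_\emptyset$ and $N=n-1$.

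The three Bayes factors of $M_\gamma$ against $M_0$ in Moreno et al. (n.d., equations (1)–(3)) have the form

$$
B_\gamma=B(|\gamma|,\mathscr B_\gamma),\qquad B(h,x)=E\,\frac{(1+g)^{(N-h)/2}}{(1+gx)^{N/2}},\qquad g=\frac n\omega. \tag{1}
$$

For the $g$-prior $\omega=1$, and for the mixture $\omega\sim\chi^2_1$. For the intrinsic prior $\omega=(h+2)\sin^2\varphi$, with $\varphi$ uniform on $(0,\pi/2)$. The Bernoulli prior gives $M_\gamma$ the probability $\theta^{|\gamma|}(1-\theta)^{k-|\gamma|}$, so that

$$
\Pr(M_\gamma|\mathbf y)\propto w^{|\gamma|}B_\gamma,\qquad w=\theta/(1-\theta).
$$

The data come from $M_T$, with $t=|T|$, error variance $\sigma^2$ and centred mean vector $\mathbf s$. Everything may depend on $n$. We assume throughout:

* **(A1)** $k\to\infty$ and $n-k\to\infty$.
* **(A2)** $1/n\le\theta\le\bar\theta$ for a constant $\bar\theta<1$.
* **(A3)** $t\log n=o(k)$ and $|\mathbf s|^2/(n\sigma^2)\to\delta\in[0,\infty)$.

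Sampling from $M_0$ is the case $t=\delta=0$. Limits of posterior quantities are in sampling probability, which is denoted by $P$. We shall study

$$
J=|\gamma\setminus T|,\qquad \Lambda=-\log\Pr(M_T|\mathbf y),
$$

where $J$ is the number of spurious regressors in a model drawn from the posterior.

For the $g$-prior set $\alpha=1$ and $\nu=wk/\sqrt n$. For the other two priors set $\alpha=2$ and $\nu=\kappa w^2k^2/n$, where

$$
\kappa^{Mix}=\frac1{1+\delta},\qquad 
\kappa^{IP}=\begin{cases}e^{1-\delta},&\delta\le1,\\ 1/\delta,&\delta>1.\end{cases}
$$

When $\nu/k\to0$, define

$$
\mu=\nu\Big(\frac4\pi\log\frac k\nu\Big)^{\alpha/2}. \tag{2}
$$

Then $\mu=o(k)$ and $\log(k/\mu)\sim\log(k/\nu)$.

Finally, let $\rho_{aa'}$ be the sample partial correlation of the regressors $a,a'\notin T$ given those in $T$, and let

$$
\bar\rho=\frac1{k-t}\sum_{a,a'\notin T}\rho_{aa'}^2 .
$$

This number equals 1 for orthogonal designs, and it never exceeds the largest eigenvalue of $(\rho_{aa'})$.

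## 3 Star consistency in the class $\mathfrak M$ when $n-k\to\infty$

The following definition is that of Moreno et al. (n.d.), with $M_T$ in place of $M_0$.

**Definition 1.** A procedure is star consistent if $\Pr(|\gamma|\le\epsilon k\,|\,\mathbf y)\to1$ for every $\epsilon>0$.

**Theorem 1.** *Under (A1)–(A3), the following hold for every sequence of designs.*

*(i) The procedure is star consistent if and only if $\nu/k\to0$. For fixed $\theta$, this always holds for the $g$-prior, and it holds for the mixture and the intrinsic prior if and only if $k=o(n)$.*

*(ii) If we sample from $M_0$, $\nu/k\to0$ and $\mu\to0$, then $\Pr(M_0|\mathbf y)\to1$.*

For fixed $\theta$, part (ii) covers $k=o(\sqrt{n/\log n})$, and we include it only for completeness. Our main result describes the posterior beyond that range.

**Theorem 2.** *Assume (A1)–(A3), $\nu/k\to0$, $\mu\to\infty$ and $t\log n=o(\mu)$. Let $\epsilon>0$.*

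*(i) For every sequence of designs,*

$$
\Pr\big(J\le(1+\epsilon)\mu\,\big|\,\mathbf y\big)\to1,\qquad \Lambda\le(1+o_P(1))\,\frac\mu\alpha .
$$

*(ii) If $\log\bar\rho=o(\log(k/\nu))$, in particular if $\bar\rho$ is bounded, then*

$$
\Pr\big(|J/\mu-1|\le\epsilon\,\big|\,\mathbf y\big)\to1,\qquad \Lambda=(1+o_P(1))\,\frac\mu\alpha .
$$

Thus no pattern of collinearity makes the first-order overfitting worse than it is for uncorrelated regressors. Collinearity can reduce the overfitting, but it can remove no more than the logarithmic factor in (2).

**Theorem 3.** *Assume (A1)–(A3), $\nu/k\to0$, $\nu\to\infty$ and $t\log n=o(\nu)$. Let $\epsilon>0$ and $\nu^*=e^{\alpha/2}\nu$.*

*(i) For every sequence of designs,*

$$
\Pr\big(J\ge(1-\epsilon)\nu\,\big|\,\mathbf y\big)\to1,\qquad \Lambda\ge(1-o_P(1))\,\frac{\nu^*}\alpha .
$$

*(ii) There are full rank designs for which $\Pr(|J/\nu^*-1|\le\epsilon\,|\,\mathbf y)\to1$ and $\Lambda=(1+o_P(1))\,\nu^*/\alpha$.*

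Theorem 2 rests on a result about projections of pure noise. Let $x_1,\dots,x_p$ be linearly independent unit vectors in $\mathbb R^p$, and let $z\sim N_p(0,I)$. For $\eta\subset\{1,\dots,p\}$, let $P_\eta$ be the orthogonal projection onto $V_\eta=\operatorname{span}(x_a:a\in\eta)$. Put

$$
Q_\eta=|P_\eta z|^2,\qquad S_j=\binom pj^{-1}\sum_{|\eta|=j}e^{Q_\eta/2}.
$$

Since $Q_\eta$ increases with $\eta$, we have $1=S_0\le S_1\le\dots\le S_p$.

**Theorem 4.** *Let $m\to\infty$ and $p/m\to\infty$. Put $\ell=\log(p/m)$, $c=\sqrt{4\ell/\pi}$ and $U_j=S_j/c^j$.*

*(i) For any such vectors, any $\epsilon>0$ and any sequence of integers $0\le i\le m$, with probability tending to one,*

$$
\max_{i\le j\le m}U_j\le e^{\epsilon m}\,(U_i+e^{-m}).
$$

*(ii) If $\bar\rho=p^{-1}\sum_{a,a'}(x_a'x_{a'})^2$ satisfies $\log\bar\rho=o(\ell)$, then $\max_{j\le m}|\log U_j|=o_P(m)$.*

A union bound only confines $P_\eta z$ to a ball, which loses a factor exponential in $j$ and hence the constant in (2). The proof shows that the ball can be replaced by a cube, whatever the design. The case $i=0$ controls $\Lambda$, and the comparison with $i>0$ controls $J$. Theorem 4 is proved in Appendix A, and Theorems 1–3 in Appendix B.

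## 4 Concluding remarks

Table 1 collects the results for fixed $\theta$.

| Prior | Star consistent | Lower bound $\nu$ for $J$ | Worst case $\mu$, to first order | Extreme values of $\Lambda$ |
|---|---|---|---|---|
| $g=n$ | always | $wk/\sqrt n$ | $\nu\sqrt{(2/\pi)\log n}$ | $\sqrt e\,\nu$ and $\mu$ |
| Mixture | iff $k=o(n)$ | $\kappa^{Mix}w^2k^2/n$ | $(4/\pi)\,\nu\log(n/k)$ | $e\nu/2$ and $\mu/2$ |
| Intrinsic | iff $k=o(n)$ | $\kappa^{IP}w^2k^2/n$ | $(4/\pi)\,\nu\log(n/k)$ | $e\nu/2$ and $\mu/2$ |

**Table 1** Behaviour under the Bernoulli prior and (A1)–(A3). The last three columns also require the assumptions of Theorems 2 and 3.

A first conclusion is that star consistency hides large differences. For $k=n^b$, $1/2<b<1$, and a fixed true model, the $g$-prior retains $n^{b-1/2+o(1)}$ spurious regressors, while the other two priors retain $n^{2b-1+o(1)}$.

A second conclusion is that the mixture and the intrinsic prior can be separated. In the setting of Theorem 2(ii), the intrinsic prior retains $\kappa^{IP}/\kappa^{Mix}$ times as many spurious regressors as the mixture. This ratio is $e$ under the null and exceeds one for every $\delta$.

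One constant remains undetermined. The smallest value of $J/\nu$ over designs is located only between $1$ and $e^{\alpha/2}$. The results concern normal errors and the Bernoulli prior, and they add nothing to what is known for the hierarchical uniform prior.

## Appendix A: Proof of Theorem 4

We use three standard facts.

* Marginals of a log-concave function are log-concave (Prékopa, 1973).
* A compact set $K\subset\mathbb R^r$ can be covered by at most $\exp(C\mathsf w^2/\varrho^2)$ balls of radius $\varrho$, where $\mathsf w=E\sup_{x\in K}x'G$, $G\sim N_r(0,I)$, and $C$ is absolute. This is Sudakov's inequality (Vershynin, 2018, Section 7.4).
* For a standard normal pair $(\zeta,\zeta')$ with correlation $\rho$ and a square integrable $\psi$, we have $E\psi(\zeta)\psi(\zeta')=\sum_{l\ge0}\psi_l^2\rho^l$, where $\psi_l$ are the orthonormal Hermite coefficients of $\psi$. This is Mehler's formula.

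Write $\|\cdot\|$ for the Frobenius norm, $A=\sqrt{2\ell}$ and $\ell_j=\log(ep/j)$. Note that $c\sqrt{2\pi}=2A$.

We have $\binom pj\le e^{j\ell_j}$ and $P(\chi_j^2>x)\le2^{j/2}e^{-x/4}$. Hence the event

$$
Q_\eta\le12j\ell_j\quad\text{for all }j\ge1\text{ and all }|\eta|=j \tag{3}
$$

fails with probability at most $\sum_je^{-j\ell_j}\to0$.

The first lemma is a regularized form of the radial isotropic position of Barthe (1998) and Forster (2002), and it is proved by the same variational device. It equalizes the ridge leverage scores of Alaoui and Mahoney (2015).

**Lemma 1.** *For each $q\in(0,1)$ there is a symmetric matrix $H$, with $0\prec H\preceq I$, such that the unit vectors $v_a=Hx_a/|Hx_a|$ satisfy*

$$
\sum_av_av_a'\preceq q^{-1}I,\qquad \|I-H\|^2\le qp.
$$

*Proof.* Let $K(s)=I+\sum_ae^{s_a}x_ax_a'$ and $\Phi(s)=\log\det K(s)-q\sum_as_a$. By the Cauchy–Binet formula, $\det K(s)$ is a combination of all the terms $\exp(\sum_{a\in\eta}s_a)$, with positive coefficients. Therefore $\Phi(s)\ge\text{const}+\min(q,1-q)\sum_a|s_a|$, and $\Phi$ has a minimizer.

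At the minimizer, $e^{s_a}x_a'K^{-1}x_a=q$ for all $a$. With $H=K^{-1/2}$ this gives

$$
q\sum_av_av_a'=H(K-I)H=I-H^2.
$$

Taking traces, $\|I-H\|^2\le\operatorname{tr}(I-H^2)=qp$. ∎

**Lemma 2.** *Let $r\le m$ and $0<\tau<1$, and let $\Delta$ be a matrix with $r$ rows and $\|\Delta\|\le6\tau^2\sqrt m$. The points within distance $\tau\sqrt{m\ell}$ of*

$$
[-A,A]^r+\{\Delta u:|u|^2\le13m\ell\}
$$

*form a set of volume at most $(2A)^re^{C_0\sqrt\tau\,m}$, where $C_0$ is absolute.*

*Proof.* The ellipsoid has $\mathsf w^2\le13m\ell\|\Delta\|^2$, so it is covered by $e^{C\tau^2m}$ balls of radius $\tau\sqrt{m\ell}$. The set is therefore covered by that many translates of the $2\tau\sqrt{m\ell}$-neighbourhood of the cube. This neighbourhood has volume at most

$$
e^{4\tau m}\int e^{-\operatorname{dist}(x,[-A,A]^r)^2/(\tau\ell)}dx=e^{4\tau m}\big(2A+\sqrt{\pi\tau\ell}\big)^r\le(2A)^re^{5\sqrt\tau\,m}.\qquad∎
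$$

**Proof of Theorem 4(i).** Fix $\tau\in(0,1)$ with $C_0\sqrt\tau\le\epsilon/2$, and apply Lemma 1 with $q=m\sqrt\ell/p$. Define weights $\lambda_\eta\ge0$ by

$$
Z(z)=e^{-m}+U_i+e^{-\epsilon m}\sum_{i<j\le m}U_j=\sum_\eta\lambda_\eta e^{Q_\eta/2},
$$

where the constant $e^{-m}$ is assigned to $\eta=\emptyset$. Given $z$, draw a random set $\hat\eta$ with probabilities $\lambda_\eta e^{Q_\eta/2}/Z(z)$.

It suffices to prove $P(|\hat\eta|>i)\to0$. Indeed, the last term of $Z$ is then at most $Z/2$ with probability tending to one.

*Step 1: the residual is sub-Gaussian given $\hat\eta$.* We claim that

$$
E\big[e^{u'z-|u|^2/2};\ \hat\eta=\eta\big]\le P(\hat\eta=\eta)\qquad\text{for all }u\perp V_\eta. \tag{4}
$$

This is an inequality of the type of Anderson (1955). The left side is finite and equals

$$
\lambda_\eta(2\pi)^{-p/2}\int e^{-|(I-P_\eta)z-u|^2/2}\,Z(z)^{-1}dz.
$$

The function $Z$ is even, and it is log-convex because it is a sum of log-convex functions. So the integrand is even and log-concave in $(z,u)$. By Prékopa's theorem the integral is even and log-concave in $u$. It is thus largest at $u=0$, which proves (4).

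Averaging (4) over $\pm u$ and letting $u\to0$ shows that $z^\perp=(I-P_{\hat\eta})z$ satisfies

$$
E\big[z^\perp z^{\perp\prime}\,\big|\,\hat\eta\big]\preceq I. \tag{5}
$$

*Step 2: localization.* Let $\mathcal C_\eta$ be the set of $u\in V_\eta$ such that

$$
|u|^2\le13m\ell,\qquad |(I-H)u|^2\le m\ell^{3/4},\qquad \sum_{a\in\eta}(|v_a'u|-A)_+^2\le m\ell^{3/4}.
$$

Then $P(P_{\hat\eta}z\in\mathcal C_{\hat\eta})\to1$. The first condition follows from (3). For the other two, write $P_{\hat\eta}z=z-z^\perp$. By (5) and the bound $E(|\zeta|-A)_+^2\le e^{-A^2/2}=m/p$ for a standard normal $\zeta$,

$$
E|(I-H)P_{\hat\eta}z|^2\le4\|I-H\|^2\le4m\sqrt\ell,\qquad 
E\sum_{a\in\hat\eta}(|v_a'P_{\hat\eta}z|-A)_+^2\le4m .
$$

Markov's inequality gives the two conditions.

It remains to show that the numbers $\pi_\eta=P(\hat\eta=\eta,\ P_\eta z\in\mathcal C_\eta)$, with $i<|\eta|\le m$, have a vanishing sum.

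*Step 3: irregular sets are negligible.* Call $\eta$ *regular* if

* (a) $\|(I-H)P_\eta\|^2\le\tau^4m$, and
* (b) $HV_\eta$ has an orthonormal basis $(e_a)_{a\in\eta}$ with $\sum_{a\in\eta}|e_a-v_a|^2\le\tau^4m$.

Let $|\eta|=j\in(i,m]$. Since $Z\ge e^{-m}$,

$$
\pi_\eta\le e^m\lambda_\eta(2\pi)^{-j/2}\operatorname{vol}(\mathcal C_\eta)\le e^m\binom pj^{-1}(2A)^{-j}\operatorname{vol}(\mathcal C_\eta).
$$

Let $\sigma_1,\dots,\sigma_j\in[0,1]$ be the singular values of $I-H$ restricted to $V_\eta$. The first two conditions defining $\mathcal C_\eta$ give

$$
\operatorname{vol}(\mathcal C_\eta)\le e^{14m}\int_{V_\eta}e^{-|u|^2/\ell-|(I-H)u|^2/\ell^{3/4}}du=e^{14m}(\pi\ell)^{j/2}\prod_{l=1}^j(1+\ell^{1/4}\sigma_l^2)^{-1/2}.
$$

Now $\pi\ell\le(2A)^2$ and $1+\ell^{1/4}\sigma_l^2\ge\ell^{\sigma_l^2/4}$. Hence

$$
\pi_\eta\le\binom pj^{-1}e^{15m}\,\ell^{-\|(I-H)P_\eta\|^2/8}. \tag{6}
$$

To count the sets that violate (b), draw $a_1,\dots,a_j$ uniformly without replacement and apply the Gram–Schmidt process to $v_{a_1},\dots,v_{a_j}$. Let $d_l\in[0,1]$ be the squared length of the projection of $v_{a_l}$ onto the span of its predecessors. Then $|e_{a_l}-v_{a_l}|^2\le2d_l$. By Lemma 1, for large $p$,

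$$
E(d_l\mid a_1,\dots,a_{l-1})\le\frac m{q(p-m)}\le\frac2{\sqrt\ell}.
$$

As $\ell^{d_l/2}\le1+d_l\sqrt\ell$, we obtain $E\,\ell^{\sum_ld_l/2}\le3^m$. The proportion of $j$-sets that violate (b) is therefore at most $3^m\ell^{-\tau^4m/4}$.

Together with (6), this bounds the sum of $\pi_\eta$ over irregular sets by

$$
me^{15m}\big(\ell^{-\tau^4m/8}+3^m\ell^{-\tau^4m/4}\big)\to0 .
$$

*Step 4: for regular sets, $\mathcal C_\eta$ projects close to a cube.* Let $\eta$ be regular with $|\eta|=j>i$, and let $\eta_0\subset\eta$ have $i$ elements. Put $r=j-i$ and $L=V_\eta\cap V_{\eta_0}^\perp$, and let $P_L=P_\eta-P_{\eta_0}$.

For $\xi\subset\eta$, let $\tilde P_\xi$ be the projection onto $HV_\xi=\operatorname{span}(v_a:a\in\xi)$, and let $\Pi_\xi=\sum_{a\in\xi}e_ae_a'$. Projections of equal rank satisfy $\|P-\tilde P\|^2=2\|(I-\tilde P)P\|^2$. Moreover,

$$
(I-\tilde P_\xi)P_\xi=(I-\tilde P_\xi)(I-H)P_\xi,\qquad (I-\tilde P_\xi)e_a=(I-\tilde P_\xi)(e_a-v_a)\quad(a\in\xi).
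$$

By (a) and (b), both $\|P_\xi-\tilde P_\xi\|$ and $\|\tilde P_\xi-\Pi_\xi\|$ are at most $\tau^2\sqrt{2m}$. Taking $\xi=\eta$ and $\xi=\eta_0$, and using $\tilde P_\eta=\Pi_\eta$, we get

$$
\|P_L-\Pi_{\eta\setminus\eta_0}\|\le3\tau^2\sqrt{2m}.
$$

The principal angles between the two ranges satisfy $1-\cos\le\sin^2$. Hence $L$ has an orthonormal basis, forming the columns of a matrix $F$, within Frobenius distance $3\tau^2\sqrt{2m}$ of $(e_a)_{a\in\eta\setminus\eta_0}$. If $Y$ has columns $(v_a)_{a\in\eta\setminus\eta_0}$, then (b) gives $\|F-Y\|\le6\tau^2\sqrt m$.

For $u\in\mathcal C_\eta$, the coordinates of $P_Lu$ are $F'u=Y'u+(F-Y)'u$, and $Y'u$ lies within $\sqrt{m\ell^{3/4}}$ of $[-A,A]^r$. Let $D$ be the $\sqrt{2m}$-neighbourhood of $P_L\mathcal C_\eta$ in $L$. For large $\ell$, Lemma 2 yields

$$
\operatorname{vol}(D)\le(2A)^re^{\epsilon m/2}. \tag{7}
$$

*Step 5: comparison with the sets of size $i$.* If $P_\eta z\in\mathcal C_\eta$, then

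$$
(2\pi)^{-r/2}\int_De^{-|P_Lz-u|^2/2}du\ge P(\chi_r^2\le2m)\ge\tfrac12 .
$$

Since $|P_Lz|^2=Q_\eta-Q_{\eta_0}$, it follows that

$$
e^{(Q_\eta-Q_{\eta_0})/2}\,1\{P_\eta z\in\mathcal C_\eta\}\le2(2\pi)^{-r/2}\int_De^{u'z-|u|^2/2}du.
$$

Multiply by $\lambda_\eta e^{Q_{\eta_0}/2}/Z$ and take expectations. Every $u\in D$ is orthogonal to $V_{\eta_0}$, so (4) and (7) give

$$
\pi_\eta\le\frac{\lambda_\eta}{\lambda_{\eta_0}}\,2c^re^{\epsilon m/2}P(\hat\eta=\eta_0)\le2e^{-\epsilon m/2}\binom pi\binom pj^{-1}P(\hat\eta=\eta_0).
$$

Average over the $\binom ji$ choices of $\eta_0$, and sum over the regular $\eta$ of size $j$. Because $\binom pi\binom{p-i}{j-i}=\binom pj\binom ji$, the result is at most $2e^{-\epsilon m/2}$. The sum over $j$ is at most $2me^{-\epsilon m/2}\to0$. ∎

**Proof of Theorem 4(ii).** The upper bound is part (i) with $i=0$. For the lower bound, fix $\tau\in(0,1)$ and put

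$$
\zeta_a=x_a'z,\qquad \psi(x)=e^{x^2/2}\,1\{x^2\le2(1-\tau)\ell\},
$$

$$
\bar\psi=\frac1p\sum_a\psi(\zeta_a),\qquad G=\frac1p\sum_a\psi(\zeta_a)\zeta_ax_a .
$$

Then $E\bar\psi=c\sqrt{1-\tau}$ and $E\psi(\zeta_a)^2\le c(p/m)^{1-\tau}$. Mehler's formula, applied to the even function $\psi(x)$ and the odd function $x\psi(x)$, gives

$$
\operatorname{Var}\bar\psi+E|G|^2\le\frac{\bar\rho}p(1+2\ell)\,c\,(p/m)^{1-\tau}=\frac{\bar\rho(1+2\ell)\,c\,e^{-\tau\ell}}m=o(1/m). \tag{8}
$$

Draw $a_1,\dots,a_j$ uniformly with replacement, and let $\eta$ be the set of values drawn. Given its size, $\eta$ is uniform. By the monotonicity of $S_j$, the average of $e^{Q_\eta/2}$ over the draws is at most $S_j$. Taking $u=\sum_l\zeta_{a_l}x_{a_l}\in V_\eta$, we have

$$
Q_\eta\ge2u'z-|u|^2=\sum_l\zeta_{a_l}^2-\sum_{l\ne l'}\zeta_{a_l}\zeta_{a_{l'}}\,x_{a_l}'x_{a_{l'}} .
$$

Bound $e^{\zeta_a^2/2}$ below by $\psi(\zeta_a)$, and apply Jensen's inequality to independent indices with probabilities $\psi(\zeta_a)/(p\bar\psi)$. This gives

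$$
\log S_j\ge j\log\bar\psi-\frac{j^2|G|^2}{2\bar\psi^2}.
$$

By (8), $\min_{j\le m}\log U_j\ge\frac m2\log(1-\tau)-o_P(m)$, and $\tau$ is arbitrary. ∎

## Appendix B: Proofs of Theorems 1–3

Constants $C$ may change from line to line and may depend on $\delta$ and $\bar\theta$. By scale invariance we take $\sigma=1$.

Put $p=k-t\sim k$. Let $x_1,\dots,x_p$ be the normalized residuals of the spurious regressors on the intercept and the regressors in $T$, and let $z$ be the projection of the error vector onto their span. For a set $\eta$ of $j$ spurious regressors,

$$
\mathrm{RSS}_{T\cup\eta}=\mathrm{RSS}_T-Q_\eta\sim\chi^2_{N-t-j},\qquad 
R_\eta=\frac{Q_\eta}{\mathrm{RSS}_T}\sim\mathrm{Beta}\Big(\frac j2,\frac{N-t-j}2\Big).
$$

Define

$$
W_j=\sum_{|\gamma\setminus T|=j}w^{|\gamma|-t}B_\gamma/B_T .
$$

Then $\Pr(J=j|\mathbf y)\propto W_j$, $\Lambda=\log\sum_jW_j$ and $W_0\ge1$.

From (1), $B(h,x)=x^{-N/2}\beta_h(1/x-1)$, where

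$$
\beta_h(u)=E\Big[\Big(\frac\omega{n+\omega}\Big)^{h/2}\Big(1+\frac{u\omega}{n+\omega}\Big)^{-N/2}\Big].
$$

Put $u_\eta=1/\mathscr B_{T\cup\eta}-1$. There are $2^t$ sets $\gamma$ with $\gamma\setminus T=\eta$, and each has $\mathscr B_\gamma\ge\mathscr B_{T\cup\eta}$. Since $B(h,x)$ decreases in $x$ and $w\ge1/n$,

$$
w^j\sum_{|\eta|=j}\frac{\beta_{j+t}(u_\eta)}{\beta_t(u_\emptyset)(1-R_\eta)^{N/2}}\ \le\ W_j\ \le\ (2n)^tw^j\sum_{|\eta|=j}\frac{\max_{j\le h\le j+t}\beta_h(u_\eta)}{\beta_t(u_\emptyset)(1-R_\eta)^{N/2}}. \tag{9}
$$

Let $\mathcal E$ be the event on which (3) holds, $|\mathrm{RSS}_T-N|\le t+n^{2/3}$, and $|\mathrm{RSS}_\emptyset/n-1-\delta|\le\epsilon_n$. If $\epsilon_n\to0$ slowly enough, then $P(\mathcal E)\to1$.

**Lemma 3.** *Let $m\to\infty$, $m=o(k)$ and $t\log n=o(m)$. On $\mathcal E$, uniformly in $0\le j\le m$,*

$$
\log W_j=\frac j\alpha\log\frac{e\nu}j+\log S_j+o(m).
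$$

*The remainder has a nonrandom bound, and the first term is zero for $j=0$.*

*Proof.* For $|\eta|\le m$ we have $Q_\eta\le12m\log(en/m)=o(n)$. Hence $u_\eta\to\delta$ uniformly, and

$$
-\frac N2\log(1-R_\eta)=\frac{Q_\eta}2+O\Big(\frac{Q_\eta(t+n^{2/3}+Q_\eta)}n\Big)=\frac{Q_\eta}2+o(m).
$$

Let $h\le2m$ and $u\to\delta$, and fix $K\ge4$. On $\{\omega\le Km\}$, the integrand of $\beta_h(u)$ is $(\omega/n)^{h/2}e^{-\delta\omega/2+o(m)}$. We evaluate $E[\omega^{h/2}e^{-\delta\omega/2}]$ for each prior.

* For the $g$-prior it equals $e^{-\delta/2}$.
* For the mixture it equals $2^{h/2}\pi^{-1/2}\Gamma(\frac{h+1}2)(1+\delta)^{-(h+1)/2}=(\kappa h/e)^{h/2}e^{O(1)}$.
* For the intrinsic prior it equals $(\kappa h/e)^{h/2}e^{o(h)+O(1)}$, by Laplace's method and the identity $\max_{0\le s\le1}se^{-\delta s}=\kappa/e$.

Only the mixture puts mass on $\{\omega>Km\}$. There the integrand is at most $(\omega/n)^{h/2}$, and the Cauchy–Schwarz inequality gives $E[\omega^{h/2};\omega>Km]\le(2h)^{h/2}e^{-Km/4}$. This is negligible when $K$ is large. In all three cases,

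$$
\beta_h(u)=n^{-h/2}(\kappa h/e)^{(\alpha-1)h/2}\,e^{o(m)},
$$

where the factor containing $\kappa$ is absent for $\alpha=1$.

Changing $h$ by at most $t$ changes the logarithm of the leading expression by $O(t\log n)=o(m)$. In particular, $\beta_t(u_\emptyset)=e^{o(m)}$. Substitute these estimates and $\binom pj=(ek/j)^je^{o(m)}$ into (9). ∎

**Lemma 4.** *Suppose $\nu/k\to0$. There is a constant $M\ge2$ such that $\sum_{j>m}W_j\to0$ in probability whenever $m\ge M\mu$, $m\to\infty$ and $t\log n=o(m)$. If $t=0$ and $\mu\to0$, the same holds with $m=0$.*

*Proof.* On $\mathcal E$ we have $B_T\ge\beta_t(u_\emptyset)\ge n^{-Ct}$. For $t=0$ both quantities equal one. For $t\ge1$, restrict the expectation to $1/2\le\omega\le1$, an event of probability at least $1/(Cn)$.

Also, for $1\le j\le h\le j+t$ and $u\ge0$,

$$
\beta_h(u)\le n^{-h/2}E\omega^{h/2}\le(3h^{\alpha-1}/n)^{h/2}\le C^t(3j^{\alpha-1}/n)^{j/2}.
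$$

Choose $c_0\in(0,1)$ such that $r_j=24j\ell_j/n\le1/2$ for all $j\le c_0n$.

*Dimensions $j\le c_0n$.* On $\mathcal E$ we have $R_\eta\le r_j$. The beta density and the bound $\Gamma(a)/\Gamma(a-b)\le a^b$ give

$$
E\big[(1-R_\eta)^{-N/2};\,R_\eta\le r_j\big]\le2^{t/2+1}\frac{(nr_j)^{j/2}}{\Gamma(j/2+1)}\le2^{t/2+1}(48e\ell_j)^{j/2}.
$$

By (9),

$$
E[W_j;\mathcal E]\le n^{Ct}\big(C\nu\ell_j^{\alpha/2}/j\big)^{j/\alpha}.
$$

For $j\ge\nu$ and large $n$, we have $\ell_j\le1+\log(k/\nu)\le\frac4\pi\log(k/\nu)$. The bound is then at most $n^{Ct}(C_1\mu/j)^{j/\alpha}$, for a constant $C_1\ge1$. With $M=4C_1$, the terms with $j>m$ sum to at most $n^{Ct}2^{-m}\to0$. If $t=0$ and $\mu\to0$, the terms with $j\ge1$ have a vanishing sum.

*Dimensions $j>c_0n$.* These occur only if $k>c_0n$. Put $d=N-t-j$, so that $d\ge N-k$. There are at most $\binom{N-t}d\le(en/d)^d$ sets $\eta$ of size $j$, and $P(\chi^2_d\le xd)\le(ex)^{d/2}$ for $x\le1$. Hence, outside an event of probability at most $\sum_{d\ge N-k}e^{-d}\to0$, all these sets satisfy

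$$
\mathrm{RSS}_{T\cup\eta}\ge e^{-5}d^3/n^2.
$$

With probability tending to one, the full model also has residual sum of squares at least $(N-k)/2$. On these events and $\mathcal E$, the ratio $x=\mathscr B_{T\cup\eta}$ satisfies

$$
nx\ge C^{-1}\max(d^3/n^2,\ N-k),
$$

and every $\gamma$ with $\gamma\setminus T=\eta$ has

$$
B_\gamma\le E\big[(1+g)^{(d+t)/2}(1+gx)^{-N/2}\big].
$$

If $\alpha=2$, the inequality $(1+g)x\le1+gx$ gives $B_\gamma\le x^{-(d+t)/2}\le C^n$. Here $\nu/k\to0$ and $k>c_0n$ force $w\to0$. Therefore $\sum_{j>c_0n}W_j\le C^nw^{c_0n-t}\to0$.

If $\alpha=1$, then $g=n$ and

$$
B_\gamma\le\begin{cases}C^n(N-k)^{-N/2},&d\le n/\log n,\\ C^nn^{(1-c_0)n/2}(n/\log^3n)^{-N/2},&d>n/\log n.\end{cases}
$$

Both bounds decay faster than any exponential in $n$. The number of models, the prior odds and $1/B_T$ together contribute a factor of at most $C^n$. ∎

**Proof of Theorem 1.** If $\nu/k\to0$, choose $m=o(k)$ with $\max(1,\mu,t\log n)=o(m)$. Lemma 4 gives $\Pr(J>m|\mathbf y)\to0$. Star consistency follows because $|\gamma|\le J+t$.

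Conversely, suppose the procedure is star consistent. A diagonal argument gives $m=o(k)$ with $\Pr(J\le m|\mathbf y)\to1$. Enlarging $m$, we may assume that $m\to\infty$ and $t\log n=o(m)$.

Suppose $\nu/k$ stays away from zero along a subsequence. Apply Lemma 3 with $2m$ in place of $m$. Since $S_{2m}\ge S_j$, for all $j\le m$ and large $n$ in the subsequence we have, on $\mathcal E$,

$$
\log\frac{W_{2m}}{W_j}\ge\frac m\alpha\log\frac\nu{2m}-o(m)\ge m .
$$

Thus $\Pr(J\le m|\mathbf y)\le(m+1)e^{-m}$ on $\mathcal E$, a contradiction. This proves (i). Part (ii) is the last assertion of Lemma 4. ∎

In the remaining proofs put $f(x)=(x/\alpha)\log(e/x)$. This function is strictly concave, with maximum $f(1)=1/\alpha$.

**Proof of Theorem 2.** Take $m=\lceil M\mu\rceil$. By Lemma 4, the dimensions $j>m$ can be ignored. In Theorem 4 we have $\ell\sim\log(k/\nu)$, so $\nu c^\alpha\sim\mu$. Lemma 3 becomes

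$$
\log W_j=\mu f(j/\mu)+\log U_j+o_P(\mu),\qquad\text{uniformly in }j\le m. \tag{10}
$$

Theorem 4(i) with $i=0$ gives $\Lambda\le\mu/\alpha+o_P(\mu)$.

Now apply Theorem 4(i) with $i=\lfloor\mu\rfloor$. Uniformly in $(1+\epsilon)\mu<j\le m$,

$$
W_j\le e^{\mu f(1+\epsilon)+o_P(\mu)}(U_i+e^{-m})\le e^{-\mu[f(1)-f(1+\epsilon)]+o_P(\mu)}(W_i+1).
$$

The second inequality uses (10) at $j=i$ and $\mu f(1)\le m$. Since $W_i+1\le2\sum_jW_j$, these dimensions have vanishing total posterior probability. This proves (i).

Under the condition in (ii), Theorem 4(ii) reduces (10) to $\log W_j=\mu f(j/\mu)+o_P(\mu)$. Both conclusions follow because $f$ has its unique maximum at one. ∎

**Proof of Theorem 3.** (i) Apply Lemma 3 with $m=\lceil e\nu\rceil$. For $j\le(1-\epsilon)\nu$, the monotonicity of $S_j$ gives

$$
\log(W_j/W_{\lfloor\nu\rfloor})\le-\nu\,[f(1)-f(1-\epsilon)]+o_P(\nu),
$$

where we may assume $\epsilon<1$. This proves the bound on $J$.

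By Jensen's inequality, $2\log S_j$ is at least the average of $Q_\eta$ over $|\eta|=j$. That average has mean $j$ and variance at most $2j$. Taking $j=\lfloor\nu^*\rfloor$ gives

$$
\Lambda\ge\log W_j\ge\frac j\alpha\log\frac{e\nu}j+\frac j2-o_P(\nu)=\frac{\nu^*}\alpha-o_P(\nu).
$$

(ii) Choose $p$ orthonormal vectors orthogonal to the intercept and to the regressors in $T$. In these coordinates, let the spurious regressors be the points $(1,s,\dots,s^{p-1})$ with $s=\varsigma,2\varsigma,\dots,p\varsigma$, where $\varsigma>0$. The design has full rank.

For $|\eta|=j$, the divided differences of orders $0,\dots,j-1$ of the corresponding points form a basis of $V_\eta$. They converge to the first $j$ coordinate vectors as $\varsigma\to0$. We may thus choose $\varsigma=\varsigma_n$ so that every $P_\eta$ is within $n^{-2}$, in operator norm, of the projection onto the first $|\eta|$ coordinates. By the strong law of large numbers, uniformly in $j$,

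$$
\log S_j=\tfrac12\sum_{l\le j}z_l^2+o_P(1)=\tfrac j2+o_P(j+\nu).
$$

The remainder in Lemma 3 has a nonrandom bound, so the lemma may be applied with $m=j+\lceil\nu\rceil$ along any sequence $j\le\lceil M\mu\rceil$. Uniformly in that range,

$$
\log W_j=\nu^*f(j/\nu^*)+o_P(j+\nu).
$$

Larger dimensions are negligible by Lemma 4. Since $f$ has its unique maximum at one and $f(x)/x\to-\infty$ as $x\to\infty$, both assertions follow. ∎
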